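# FROM PUBLISHED FRONTS TO HIDDEN LIBRARIES: THE WINNER'S CURSE OF A PARETO REPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Pareto front is often published without the candidates it beat, and sometimes without their number. With one objective, such a report supports no lower confidence bound, because the winner may be the luckiest of arbitrarily many candidates. We show that a second objective changes this. For independent Gaussian candidates with nondegenerate errors, the number $s$ of points on the front bounds their selection error, uniformly over all hidden libraries. At any fixed confidence level, the best such bound is $\exp\{(1+o(1))\,s/\log s\}$ standard errors, for every fixed number $d\ge2$ of objectives. For fixed $s\ge2$ and error probability $\alpha\to0$, it is $\alpha^{-1+o(1)}$. When candidates are dependent, the size of the front no longer suffices, but its spacing does. We give closed-form simultaneous bands that use neither the omitted scores, nor their number, nor the correlations between candidates.

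## 1 INTRODUCTION

A developer evaluates a library of models on several objectives and releases the nondominated ones. A reader sees three points on a trade-off curve. They may have been chosen from ten candidates or from ten million, and the larger search leaves more room for noise to inflate their scores.

Selection corrections normally use information that this reader lacks. Simultaneous intervals use the library size $K$, and conditional intervals use the competitors' scores. Anonymous (2026) observed that a complete Pareto report is *self-certifying*: every omission has a reported dominator. They use this to reconstruct the selection event efficiently, but their reconstruction still reads every omitted score.

We ask whether a report also certifies its own accuracy. *How wrong can the scores on a published front be, if everything behind it is hidden?* For one objective there is no limit. For two independent objectives and equal means, the front has about $\log K$ points and its largest error is about $\sqrt{2\log K}$. This suggests that a large search leaves a trace, and that a front of size $s$ has errors of order $\sqrt s$. With unequal means the trace survives, but the errors can be far larger.

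The obstacle is that no union bound over candidates is available. Our argument uses a second kind of witness. When $d\ge2$, the score a candidate must beat to enter the front belongs to another reported candidate. Following these witnesses produces a chain inside the report. A large error forces the chain to contract, and a chain that contracts too quickly is likely to be erased by a single large overshoot.

The paper makes three contributions.

1. **Visible margins.** The published front determines how far each reported score lies above its entry threshold. For independent entries, this gives exact pivots.
2. **A sharp size law.** For independent candidates, the worst selection error compatible with an $s$-point front is $\exp\{(1+o(1))s/\log s\}$. We also determine its order in the error probability.
3. **Bands under unknown dependence.** A score with margin $g$ receives a half-width of order $\sqrt{\log(s/\alpha)}+\log(s/\alpha)/g$ when objectives are uncorrelated. A similar band covers correlated objectives. The order $\log(1/\alpha)/g$ is necessary already for $s=2$.

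## 2 HIDDEN LIBRARIES AND VALIDITY TARGETS

A *library* consists of a finite number $K$ of candidates, fixed before evaluation, with scores
$$S=\theta+\xi\in\mathbb R^{K\times d}.$$
The means $\theta$ are arbitrary, and $\xi$ is centered Gaussian with covariance $V$. We measure scores in units of a known upper bound on their standard errors, so every entry has variance at most one. We assume that almost surely no two candidates tie in any objective. Larger scores are better, and $\widehat{\mathcal P}$ is the set of nondominated labels. Unless stated otherwise, $d\ge2$.

**What the reader sees.** The *published front* is the set of vectors $S_p$, $p\in\widehat{\mathcal P}$. A *front-only* procedure is a measurable function of this set.

**Two noise classes.** Perfectly correlated objectives can reproduce the one-objective problem, so some nondegeneracy is needed. Fix a known $\lambda\in(0,1]$.

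- In $\mathcal I_\lambda$, the rows of $\xi$ are independent, with covariances $\Gamma_k\succeq\lambda I_d$.
- In $\mathcal D_\lambda$, we require only $V\succeq\lambda V^\circ$, where $V^\circ$ is $V$ with all covariances between different objectives set to zero.

Thus $\mathcal I_\lambda\subset\mathcal D_\lambda$. The larger class allows singular $V$. It contains every library with uncorrelated objectives. It also contains every separable covariance $C_{kl}\Gamma_{cc'}$ whose objective correlation matrix satisfies $\Gamma\succeq\lambda I_d$.

**Validity target.** We seek simultaneous coverage of all reported coordinates, averaged over reports. Proposition 3(b) shows why a front-only reader cannot ask for coverage conditional on every report. Write
$$M=\max_{p\in\widehat{\mathcal P},\,c\in[d]}|S_{p,c}-\theta_{p,c}|,$$
and define
$$b(s,\alpha)=\inf\Big\{t:\ \mathbb P\big(|\widehat{\mathcal P}|\le s,\ M>t\big)\le\alpha\ \text{ for every library in }\mathcal I_\lambda\Big\}.$$
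The condition ranges over all $K$, so even finiteness requires proof.

## 3 FROM REPORT SIZE TO SELECTION ERROR

We first identify what the front reveals about selection and then determine $b$. Throughout, $\overline\Phi=1-\Phi$ and $H=-\log\overline\Phi$, with $H(-\infty)=0$.

**Thresholds have reported witnesses.** Call $j$ a *$c$-rival* of $i$ if $S_{j,c'}>S_{i,c'}$ for every $c'\ne c$. Define the threshold and the margin
$$\tau_{i,c}=\max\{S_{j,c}: j\text{ is a $c$-rival of }i\},\qquad g_{i,c}=S_{i,c}-\tau_{i,c},\tag{1}$$
with $\max\varnothing=-\infty$. For each $c$, label $i$ is reported exactly when $g_{i,c}>0$.

**Proposition 1** (Visible margins and exact pivots)**.**

*(a) Every finite threshold is attained by a reported label. Hence the published front determines $g_{p,c}$ for all $p\in\widehat{\mathcal P}$.*

*(b) Suppose all entries are independent, with standard errors $\sigma_{k,c}>0$. Fix $c$ and list the reported labels in decreasing order of one other objective. In this order, the overshoots*
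$$H\Big(\frac{S_{p,c}-\theta_{p,c}}{\sigma_{p,c}}\Big)-H\Big(\frac{\tau_{p,c}-\theta_{p,c}}{\sigma_{p,c}}\Big)$$
*are the first $|\widehat{\mathcal P}|$ terms of an i.i.d. standard exponential sequence.*

For $d=2$, the finite margins are the coordinate gaps between neighboring points of the front. The number of terms in (b) need not be independent of the sequence.

**The size law.**

**Theorem 1** (Worst-case error of an $s$-point front)**.** *Fix $d\ge2$ and $\lambda\in(0,1]$. Then $b(s,\alpha)$ is finite for all $s\ge1$ and $\alpha\in(0,1)$.*

*(a) For fixed $\alpha$, as $s\to\infty$,*
$$b(s,\alpha)=\exp\Big\{(1+o(1))\frac{s}{\log s}\Big\}.$$

*(b) As $\alpha\to0$, $b(1,\alpha)=\Theta(\sqrt{\log(1/\alpha)})$, whereas $b(s,\alpha)=\alpha^{-1+o(1)}$ for every fixed $s\ge2$.*

*The lower bounds hold with independent standard normal errors.*

The exponent in (a) has a simple interpretation. A score with error $t$ clears its threshold by about $1/t$. If each link of a witness chain covers a fraction $1/u$ of the remaining distance, then $s$ links reach an error of about $e^{s/u}$. Each link also has probability about $e^{-u}$ of jumping over the rest of the chain. Survival therefore requires $u$ to be at least about $\log s$. Appendix A proves that no arrangement of means or rivals does better. The upper bound follows from an explicit inequality.

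**Proposition 2** (Finite-size bound)**.** *Let $u>0$, and put*
$$a=\frac{\alpha}{4d},\qquad A=s+\sqrt{s/a},\qquad Q=\frac{(A+u+4)s^3}{a^2},\qquad q=\frac{s^{3/4}e^{u/4}}{\sqrt a}.$$
*For every library in $\mathcal I_\lambda$,*
$$\mathbb P\Big(|\widehat{\mathcal P}|\le s,\ \ M>\frac d\lambda\,Q^{q+2}e^{(A+3)/u}\Big)\le\alpha.$$

For large $s$, take $u=\log(a^2s)-12\log\log s$, so that $q=s/\log^3s$. Whenever $\alpha=s^{-o(1)}$, we have $u\sim\log s$, $A\sim s$ and $\log Q=O(\log s)$. The logarithm of the bound is then $(1+o(1))s/\log s$.

**One band for all sizes.** Apply Proposition 2 at sizes $s_k=\lfloor e^{\sqrt k}\rfloor$ and levels $\alpha/\{k(k+1)\}$, $k\ge1$. Let $B(s)$ be the bound for the first $k$ with $s_k\ge s$. A union bound gives
$$\mathbb P\{M\le B(|\widehat{\mathcal P}|)\}\ge1-\alpha.$$
Since $s_k\sim s$ and the level is $s^{-o(1)}$, we still have $\log B(s)\sim s/\log s$. Conversely, every nondecreasing $B$ with this coverage satisfies $B(s)\ge b(s,\alpha)$.

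## 4 FROM VISIBLE MARGINS TO SIMULTANEOUS BANDS

The extremal libraries in Theorem 1 produce fronts with very small margins. Because margins are visible, a reader can recognize when the front is better behaved. Define
$$R_L(g)=\min_{0<\delta\le g/4}\Big(\frac L\delta+\frac\delta2\Big)=\begin{cases}4L/g+g/8,&0<g<4\sqrt{2L},\\[2pt] \sqrt{2L},&4\sqrt{2L}\le g\le\infty.\end{cases}$$

**Theorem 2** (Front-only bands under unknown dependence)**.** *Let $s=|\widehat{\mathcal P}|$ and $L=\log\{1+2d^2s(s+1)/\alpha\}$. For every library in $\mathcal D_\lambda$, with probability at least $1-\alpha$,*
$$|S_{p,c}-\theta_{p,c}|\le\lambda^{-1/2}\sum_{c'=1}^dR_L(g_{p,c'})\qquad\text{for all }p\in\widehat{\mathcal P},\ c\in[d].$$
*If different objectives are uncorrelated, the half-width can be replaced by $R_L(g_{p,c})$ with $L=\log\{1+2ds(s+1)/\alpha\}$.*

The proof in Appendix B splits each error into components that move only one objective. Along such a direction, rivals stay fixed and margins change at bounded speed. A short move therefore cannot carry an omitted candidate's margin past that of a reported one. This allows the multiplicity correction to use $s$ in place of $K$.

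## 5 AN EXAMPLE AND THREE LIMITS

**A three-point report.** Take two uncorrelated objectives, $s=3$ and $\alpha=.05$, so that $L=\log961$. Theorem 2 gives half-width 3.71 to a coordinate with margin at least 15, and 4.43 to one with margin 8. These values hold for any library size and any correlation between candidates. For comparison, the Bonferroni half-width for a disclosed library of 1,024 candidates is 4.22.

**Proposition 3** (Limits of front-only inference)**.**

*(a) If $d=1$, a front-only lower confidence bound with coverage $1-\alpha$ throughout $\mathcal I_1$ equals $-\infty$ almost everywhere.*

*(b) If $d\ge2$, suppose a front-only lower bound for $\theta_{p,1}$ has coverage $1-\alpha$ conditional on every report, throughout $\mathcal I_1$. On singleton fronts, it equals $-\infty$ on a set of $\mathcal N(0,I_d/2)$-probability at least $1-\alpha$.*

*(c) Let $d\ge2$ and $\alpha<1/(2e)$. Suppose $R$ is nonincreasing and, throughout $\mathcal D_1$,*
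$$\mathbb P\big(|\widehat{\mathcal P}|=2,\ |\xi_{p,c}|>R(g_{p,c})\text{ for some }p\in\widehat{\mathcal P},\,c\in[d]\big)\le\alpha.$$
*Then $\liminf_{g\downarrow0}gR(g)\ge\frac12\log\{1/(2e\alpha)\}$.*

Part (c) excludes constant $R$, so report size alone gives no bound under dependence. It also shows that the small-margin term of Theorem 2 has the correct order for two-point reports.

## 6 RELATED WORK

**Inference for Pareto reports.** Anonymous (2026) develop report-conditional inference from the full score table and its covariance. Proposition 1(a) applies their witness argument to entry thresholds, and Proposition 3(b) adapts the example behind their Proposition 4. Allouah & Duchi (2026) study benchmarks that release nondominated profiles to an adaptive analyst with a bounded number of submissions. Our libraries are nonadaptive, but their size and omitted scores are unknown, as in the file-drawer problem (Rosenthal, 1979).

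**Selection-aware inference.** Truncated-normal pivots condition on competitors (Lee et al., 2016; Andrews et al., 2024). Each overshoot in Proposition 1(b) is a transform of such a pivot. Locally simultaneous inference and the zoom correction use competitors' gaps to reduce multiplicity (Zrnic & Fithian, 2024; 2025).

Closest to Theorem 2 is the Cumulative-Gap interval of Shi & Barber (2026). Its thresholds do not depend on $K$, and it allows unknown covariance. It reads the scores of losing candidates, and it reverts to a $K$-dependent width when it finds no large gap. The use of margins in place of library size also appears in private maximization (Chaudhuri et al., 2014). Letting independent parts of the data screen for each other is the idea of cross-screening (Zhao et al., 2018). Our bounds are finite for every published front, and Theorem 1 uses only its size.

**Records and random fronts.** The link between planar fronts and records, the law of the record count and the exponential representation of record values are classical (Rényi, 1962; Barndorff-Nielsen & Sobel, 1966; Resnick, 1973). Fill & Naiman (2020) study the location of the Pareto record frontier. These works concern identically distributed observations. Theorem 1 solves an extremal problem over all mean configurations, and we know of no earlier bound on selection error in terms of report size alone.

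## 7 DISCUSSION AND CONCLUSION

**What a second objective reveals.** A single winner conceals its runner-up. A Pareto report displays every score that its members had to beat. Independent candidates can still hide a large error behind a short front, but an error $t$ of fixed probability requires $(1+o(1))\log t\,\log\log t$ reported points.

**Scope and limitations.** All results assume Gaussian errors, a library fixed before evaluation and a complete front. Theorem 1 also assumes independent candidates, which a shared test set usually violates. Its extremal libraries are doubly exponential in $s/\log s$. It therefore describes the limit of what size can certify, and a plausible bound on $K$ will usually give a shorter interval. Theorem 2 is the band to use in practice, although its constants are not optimized.

**Conclusion.** With at least two nondegenerate objectives, a complete Pareto front supports finite simultaneous confidence bands for its own members, however large the search behind it.

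## A PROOFS FOR INDEPENDENT CANDIDATES

We use the standard facts that the Gaussian hazard $h=H'$ is positive and increasing, and that
$$x\le h(x)\le\max(x,0)+1.\tag{A.1}$$

### A.1 Reduction to one objective and proof of Proposition 1

Let $j$ attain $\tau_{i,c}$. A dominator of $j$ would be a $c$-rival of $i$ with a larger score in objective $c$. Hence $j$ is reported. Since $d\ge2$, no label is its own rival, so $j\ne i$. This proves Proposition 1(a).

Now take a library in $\mathcal I_\lambda$, fix $c$ and condition on all other columns. Relabel the candidates in decreasing order of one of those columns. The rival relation is now fixed and transitive, and each rival of $j$ precedes $j$. The remaining scores are
$$X_j=\mu_j+\sigma_j\zeta_j,\qquad \sigma_j^2=1/(\Gamma_j^{-1})_{cc}\in[\lambda,1],$$
where the $\zeta_j$ are independent standard normals.

The Gaussian regression formula gives $(\Gamma_j^{-1}\xi_j)_c=\zeta_j/\sigma_j$. Entries of $\Gamma_j$ are at most one in absolute value. Writing $\zeta_{j,c}$ for the variable obtained from objective $c$, we conclude that
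$$M\le d\lambda^{-1/2}\max_{c}\max_{p\in\widehat{\mathcal P}}|\zeta_{p,c}|.\tag{A.2}$$
It therefore suffices to bound the reported $\zeta_j$ in this conditional model.

Put $H_j(x)=H((x-\mu_j)/\sigma_j)$, and let $\tau_j$ be the largest $X_i$ among rivals of $j$. Let $J_1<\dots<J_N$ be the labels with $X_j>\tau_j$. Define
$$E_r=H_{J_r}(X_{J_r})-H_{J_r}(\tau_{J_r})\qquad(r\le N).$$
For $r>N$, let $E_r$ be the $r$th term of an independent i.i.d. standard exponential sequence.

**Lemma 1.** *The variables $E_1,E_2,\dots$ are i.i.d. standard exponential. Moreover, $E_r$ is standard exponential conditional on $J_r=j$ and on $(X_i)_{i\ne j}$.*

*Proof.* The event $J_r=j$ says that exactly $r-1$ labels before $j$ are reported and that $X_j>\tau_j$. The first condition, the threshold $\tau_j$ and the overshoots of those $r-1$ labels depend only on $X_1,\dots,X_{j-1}$. The variable $H_j(X_j)$ is standard exponential and independent of the other scores. Memorylessness gives the second claim.

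In particular, $E_r$ is standard exponential given $E_1,\dots,E_{r-1}$ and $J_r=j$. The same holds given $N<r$, by construction. These events partition the sample space. □

This proves Proposition 1(b), where $\mu_j=\theta_{j,c}$. Since $E_r\le H(\zeta_{J_r})$, it also controls negative errors:
$$\mathbb P(N\le s,\ \zeta_j<-t\text{ for some reported }j)\le s\,\Phi(-t).\tag{A.3}$$

**Witness chains.** Start from any reported label and repeatedly pass to the rival attaining its threshold. Read forwards, this gives reported labels $j_1<\dots<j_m$ with
$$\tau_{j_1}=-\infty,\qquad\tau_{j_i}=X_{j_{i-1}}\quad(i\ge2).$$
Their scores increase. By transitivity, each is a rival of all later labels in the chain.

### A.2 Raising one reported score

For $x>0$ and $r\le N$, form $X^{r,x}$ by increasing $X_{J_r}$ until its overshoot has grown by $x$. For $r>N$, put $X^{r,x}=X$. The raised label stays reported, and no threshold decreases. Thus
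$$n_r(x)=N(X)-N(X^{r,x})\ge0$$
counts the labels removed.

**Lemma 2.** *For all $x>0$ and $s\ge1$,*
$$\mathbb E\Big[\mathbf 1\{N\le s\}\sum_{r=1}^sn_r(x)\Big]\le\tfrac12s^{3/2}\sqrt{e^x-1}.$$

*Proof.* For bounded measurable $f$,
$$\mathbb Ef(X^{r,x})=\mathbb E\big[f(X)\,e^x\mathbf 1\{E_r>x\}\big].$$
On $J_r=j$, this follows from Lemma 1 by shifting the exponential density. On $N<r$, the extra factor has conditional mean one given $X$.

Take $f=\min(N,s)$ and $Y=\sum_{r\le s}e^x\mathbf 1\{E_r>x\}$. By Lemma 1, $\mathbb EY=s$ and $\operatorname{Var}Y=s(e^x-1)$. Also $\operatorname{Var}f(X)\le s^2/4$. Hence
$$\sum_{r\le s}\mathbb E\big[f(X)-f(X^{r,x})\big]=-\operatorname{Cov}(f(X),Y)\le\tfrac s2\sqrt{s(e^x-1)}.$$
Each difference on the left is nonnegative and equals $n_r(x)$ when $N\le s$. □

The last step parallels the square-root bound on the total influence of a monotone Boolean function (O'Donnell, 2014). Indexing by reported rank removes the dependence on $K$.

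### A.3 Proof of Proposition 2

Put $v=a^2/s^3$ and $\omega=1+A+u$, so that $Q=(\omega+3)/v$. Outside an event of probability at most $4a$, the condition $N\le s$ implies all of the following:

1. $\sum_{r\le s}E_r\le A$, by Chebyshev's inequality.
2. $n_r(v)=0$ for every $r\le s$, by Lemma 2 and $e^v-1\le2v$.
3. $\sum_{r\le s}n_r(u)\le q^2/2$, by Lemma 2 and Markov's inequality.
4. Every reported $\zeta_j$ is at least $-Q$, by (A.3) and $\Phi(-Q)\le Q^{-2}$.

Assume $N\le s$ and these four statements. We show that every reported label satisfies
$$|\zeta_j|\le\lambda^{-1/2}Q^{q+2}e^{(A+3)/u}.\tag{A.4}$$
Since $\omega\le Q$, we need only consider a label with $\zeta_j>\omega$. Index its witness chain by $1,\dots,m$. Write $y_i$ for the scores, $e_i$ for the overshoots and $\sigma_i,\zeta_i,H_i$ for the other quantities along the chain. With $y_0=-\infty$, put
$$g_i=y_i-y_{i-1},\qquad D_i=y_m-y_i,\qquad F_i=H_i(y_m)-H_i(y_i).$$
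Statement 1 gives $\sum_ie_i\le A$.

**Large errors have short links.** We have $e_i=\int_{\zeta_i-g_i/\sigma_i}^{\zeta_i}h$. If $\zeta_i>\omega$ and $g_i\ge\sigma_i$, then (A.1) gives $e_i\ge\zeta_i-1>A$, which is impossible. Therefore
$$\zeta_i>\omega\quad\Longrightarrow\quad g_i<\sigma_i\ \text{ and }\ g_i\le\frac{\sigma_ie_i}{\zeta_i-1}.\tag{A.5}$$
In particular, $\zeta_1\le\omega$. Let $i_0<m$ be the last index with $\zeta_{i_0}\le\omega$.

**Few scores are close to the end.** Let $i<m$. If $F_i\le x$, raising the $i$th overshoot by $x$ removes the $m-i$ later labels of the chain. Statement 2 therefore gives $F_i>v$ for all $i<m$. If $k$ indices $i<m$ have $F_i\le u$, statement 3 gives $1+\dots+k\le q^2/2$, so $k\le q$.

By (A.1), $h\le\max(\zeta_i,\omega)+2$ on $[\zeta_i,\zeta_i+1]$. Consequently, for $0<x\le\omega$,
$$F_i>x\quad\Longrightarrow\quad D_i\ge\frac{\sigma_i\,x}{\max(\zeta_i,\omega)+2}.\tag{A.6}$$

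**The remaining distance shrinks slowly.** Let $\kappa=(\omega+2)/(\omega-1)$, and note that $\kappa A\le A+3$. Put $x_i=u$ if $F_i>u$, and $x_i=v$ otherwise. For $i_0<i<m$, (A.5) and (A.6) give
$$\frac{D_{i-1}}{D_i}=1+\frac{g_i}{D_i}\le1+\frac{\kappa e_i}{x_i}.$$
The factors with $x_i=u$ have product at most $e^{(A+3)/u}$. At most $q$ factors remain, and each is at most $Q$. Thus
$$D_{i_0}/D_{m-1}\le Q^qe^{(A+3)/u}.$$

By (A.6), $D_{i_0}\ge\sqrt\lambda\,v/(\omega+2)$. Since $g_m=D_{m-1}$, (A.5) gives $\zeta_m\le1+A/D_{m-1}$. Together,
$$\zeta_m\le1+\frac{A(\omega+2)}{\sqrt\lambda\,v}\,Q^qe^{(A+3)/u}.$$
This implies (A.4), because $1+A(\omega+2)/v\le Q^2$. Average over the other columns, take a union bound over the $d$ objectives and apply (A.2). □

Finiteness and the upper bound in Theorem 1(a) follow as explained in Section 3.

### A.4 Lower bound in Theorem 1(a)

**Record libraries.** Suppose the law of the first column is given. In each other objective, give candidate $j$ mean $-jC$ and an independent standard normal error. For large $C$, all these columns decrease in $j$ with probability as close to one as desired. This event is independent of the first column. On it, the reported labels are exactly the *records* of $S_{1,1},S_{2,1},\dots$, meaning the terms that exceed all earlier terms. It therefore suffices to construct the first column.

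**Construction.** For large $s$, put
$$\beta=\log s+\log\log s,\qquad\eta=\beta^{-1/2},\qquad n=\lfloor(1-\beta^{-1/4})\,\eta s\rfloor.$$
Define
$$t_k=\beta(1+\eta)^k,\quad\ell_k=-\beta/t_k\quad(0\le k\le n),\qquad t_{n+1}=t_n,\quad\ell_{n+1}=0.$$
The sequence consists of blocks $0,\dots,n+1$. Block $k$ has $\lceil\beta/\overline\Phi(t_k)\rceil$ independent scores with law $\mathcal N(\ell_k-t_k,1)$.

**The last record has a large error.** The expected number of scores above $\ell_k$ in block $k$ lies in $[\beta,\beta+1]$. The probability that there is none is at most $e^{-\beta}$. For $k\le n$, (A.1) gives
$$\overline\Phi(t_k+\beta/t_k)\le e^{-\beta}\,\overline\Phi(t_k),$$
so block $k$ contains a positive score with probability at most $(\beta+1)e^{-\beta}$.

Let $\mathcal G$ be the event that every block $k$ has a score above $\ell_k$ and only the last block has a positive score. Then
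$$\mathbb P(\mathcal G^c)\le(n+2)(\beta+2)e^{-\beta}=O(\beta^{-1/2}).$$
On $\mathcal G$, the overall maximum is a record in the last block, and its error exceeds $t_n$. Moreover,
$$\log t_n\ge n\log(1+\eta)=(1-o(1))\,s/\log s.$$

**There are at most $s$ records.** For $k\ge1$, consider the subsequence of block $k$ lying above $\ell_{k-1}$. For $k=0$, take the whole block. Let $m_k$ be the length of this subsequence and $N_k$ its number of records. The $N_k$ are independent. On $\mathcal G$, the full sequence has at most $\sum_kN_k$ records.

The increment $\delta_k=\ell_k-\ell_{k-1}$ equals $\sqrt\beta/t_k$ for $1\le k\le n$, and $\beta/t_n$ for $k=n+1$. In both cases $\delta_k\le1$, so (A.1) gives
$$\mathbb Em_k\le(\beta+1)e^{\delta_kt_k+1}.$$
Also $\log m_0=O(\beta^2)$. For large $s$, it follows that
$$\Lambda:=\sum_{k=0}^{n+1}\{1+\log(1+\mathbb Em_k)\}\le n\{\sqrt\beta+O(\log\beta)\}+O(\beta^2)\le(1-\eta)s.$$

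The number of records among $m$ i.i.d. continuous observations is a sum of independent Bernoulli variables with means $1,1/2,\dots,1/m$ (Rényi, 1962). Hence
$$\mathbb E\big[(1+\eta)^{N_k}\mid m_k\big]=\prod_{i\le m_k}(1+\eta/i)\le\{e(1+m_k)\}^\eta.$$
Jensen's inequality, independence and Markov's inequality now give
$$\mathbb P\Big(\sum_kN_k>s\Big)\le\exp\{\eta\Lambda-s\log(1+\eta)\}\le e^{-\eta^2s/2}\longrightarrow0.$$
Thus $\mathbb P(|\widehat{\mathcal P}|\le s,\ M>t_n)\to1$, and $b(s,\alpha)\ge t_n$ for all large $s$. □

### A.5 Proof of Theorem 1(b)

**Singletons.** In the conditional model, label 1 has no rival and is always reported. If $N=1$, the only reported variable is therefore the standard normal $\zeta_1$. By (A.2),
$$b(1,\alpha)\le d\lambda^{-1/2}\,\Phi^{-1}\{1-\alpha/(2d)\}.$$
A library with $K=1$ gives the matching order.

**Lower bound for $s\ge2$.** Let $t\ge1$. Use a record library with one $\mathcal N(0,1)$ score followed by $\lceil1/\overline\Phi(t)\rceil$ independent $\mathcal N(-t,1)$ scores. The first score lies in $[0,1/t]$ with probability at least $\phi(1)/t$.

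Given such a value, (A.1) shows that each later score exceeds it with probability between $e^{-3}\overline\Phi(t)$ and $\overline\Phi(t)$. Exactly one does so with probability at least $e^{-3}/4$. There are then two records, and the second has error above $t$. Hence $b(s,\alpha)=\Omega(1/\alpha)$.

**Upper bound: one link.** Return to the conditional model and put $T_j=\max(1,\zeta_j)$. For a reported label $j=J_r$, let $\Delta_j=\inf\{x>0:n_r(x)\ge1\}$.

Consider consecutive labels $j,k$ in a witness chain. Let $e_k$ be the overshoot of $k$, and put $\tilde g=\min(X_k-X_j,\sqrt\lambda)$. By (A.1), $e_k\ge\tilde g(\zeta_k-1/2)$, so $T_k\le(1+e_k)/\tilde g$. If $X_k-X_j<\sqrt\lambda$, then also
$$\Delta_j\le H_j(X_k)-H_j(X_j)\le3T_j\tilde g/\sqrt\lambda.$$
Otherwise $\tilde g=\sqrt\lambda$. In both cases,
$$T_k\le\frac{3\,T_j(1+e_k)}{\sqrt\lambda\,\min(\Delta_j,1)}.\tag{A.7}$$

**Upper bound: induction along a chain.** Fix $\varepsilon\in(0,1/3)$ and ranks $r_1<\dots<r_m\le s$. Let $\mathcal A_i$ be the event that $r_i\le N\le s$ and $J_{r_1},\dots,J_{r_i}$ form a witness chain. Define
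$$W_i=\mathbf 1_{\mathcal A_i}\,T_{J_{r_i}}^{1-\varepsilon}\exp\Big(-\varepsilon\sum_{l\le i}E_{r_l}\Big).$$
On $\mathcal A_1$ we have $E_{r_1}=H(\zeta_{J_{r_1}})$. Since $H(z)\ge z^2/2$ for $z\ge0$, it follows that $T_{J_{r_1}}\le1+E_{r_1}$. The inequality $(1+x)e^{-\varepsilon x}\le1/\varepsilon$ and (A.7) give
$$W_1\le\frac1\varepsilon,\qquad W_{i+1}\le\frac{3}{\varepsilon\sqrt\lambda}\,W_i\,\min(\Delta_{J_{r_i}},1)^{\varepsilon-1}.$$

Condition on $J_{r_i}=j$ and on all other scores. By Lemma 1, the overshoot $x=E_{r_i}$ is standard exponential. Increasing $x$ leaves the chain up to $j$ and its earlier overshoots unchanged. It cannot increase $N$ or decrease $T_j$. Hence $W_i=G(x)e^{-\varepsilon x}$ for a nondecreasing $G\ge0$, and its conditional mean is
$$I=\int_0^\infty G(x)e^{-(1+\varepsilon)x}\,dx.$$
Monotonicity gives $G(y)e^{-(1+\varepsilon)y}\le2I$ for every $y>0$.

As $x$ increases, $N$ drops from a value at most $s$ at no more than $s$ points $x_l$. If $G(x)>0$ and $\Delta_j<1$, then $x+\Delta_j$ is one of these points. Therefore
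$$\int_{\{\Delta_j<1\}}G(x)e^{-(1+\varepsilon)x}\Delta_j^{\varepsilon-1}\,dx\le\sum_le^2G(x_l)e^{-(1+\varepsilon)x_l}\int_0^1y^{\varepsilon-1}dy\le\frac{2e^2s}{\varepsilon}\,I.$$
It follows that
$$\mathbb EW_{i+1}\le\frac{3}{\varepsilon\sqrt\lambda}\Big(1+\frac{2e^2s}{\varepsilon}\Big)\mathbb EW_i.$$
Thus $\mathbb EW_m$ is bounded in terms of $s,\varepsilon,\lambda$ alone.

For $t\ge1$, Lemma 1 and an exponential Markov bound give $\mathbb P(\sum_{r\le s}E_r>2\log t)\le2^s/t$. Outside this event, if $N\le s$ and a reported label has $\zeta_j>t$, its chain has $W_m\ge t^{1-3\varepsilon}$. There are fewer than $2^s$ sets of ranks. Markov's inequality, (A.3) and (A.2) yield
$$\mathbb P(|\widehat{\mathcal P}|\le s,\ M>t)=O(t^{-1+3\varepsilon}),$$
uniformly over $\mathcal I_\lambda$. Since $\varepsilon$ is arbitrary, $b(s,\alpha)\le\alpha^{-1+o(1)}$. □

## B PROOF OF THEOREM 2

### B.1 Lines that move one objective

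**Lemma 3.** *Fix an objective $c'$ and $\alpha'\in(0,1)$. For each label $i$ in a fixed subset of $[K]$, let $U_i$ be a standard normal linear function of $\xi$, uncorrelated with every column other than $c'$. Put $s=|\widehat{\mathcal P}|$ and $L=\log\{1+s(s+1)/\alpha'\}$. With probability at least $1-\alpha'$, every reported $i$ in the subset satisfies $U_i\le R_L(g_{i,c'})$.*

*Proof.* For any score array $x$, let $g_i(x)$ be the margin (1) in objective $c'$. Define
$$s(x)=\#\{j:g_j(x)>0\},\qquad k_i(x)=\#\{j:g_j(x)\ge g_i(x)\},\qquad w_i=\frac1{k_i(k_i+1)}.$$
When margins are sorted in decreasing order, the label in position $k$ has $k_i\ge k$. Hence $\sum_iw_i(x)\le1$.

Fix $i$. Put $\rho=\operatorname{Cov}(S,U_i)$ and $Z=S-\rho U_i$, which is independent of $U_i$. Condition on $Z$ and consider the line $x(u)=Z+\rho u$. Only column $c'$ moves, and each entry moves at speed at most one. Rivals are constant along the line. Each margin is therefore either identically infinite or 2-Lipschitz in $u$.

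Call $u_0$ *bad* if $g=g_i(x(u_0))>0$ and $u_0>R_L(g)$, where $L$ is computed from $s_0=s(x(u_0))$. For such a point, let $\delta\le g/4$ attain the minimum defining $R_L(g)$.

Take $u\in(u_0-\delta,u_0)$. If $g_j(x(u))\ge g_i(x(u))$, then either $g_j$ is infinite or
$$g_j(x(u_0))>g-4\delta\ge0.$$
Thus $k_i(x(u))\le s_0$. By (A.1), $H(u_0)-H(u_0-\delta)\ge\delta u_0-\delta^2/2\ge L$. Consequently,
$$\mathbb E[w_i(S)\mid Z]\ge\frac{\overline\Phi(u_0-\delta)-\overline\Phi(u_0)}{s_0(s_0+1)}\ge\frac{(e^L-1)\overline\Phi(u_0)}{s_0(s_0+1)}=\frac{\overline\Phi(u_0)}{\alpha'}.$$
If the bad set is nonempty, let $u_0$ approach its infimum. In all cases we obtain
$$\mathbb P(U_i\text{ is bad}\mid Z)\le\alpha'\,\mathbb E[w_i(S)\mid Z].$$
Average over $Z$ and sum over $i$. □

### B.2 Splitting an error across objectives

Fix $(i,c)$ and let $\gamma=\operatorname{Cov}(\xi,\xi_{i,c})$. For an array $x$, write $x^{c'}$ for the array with all columns except $c'$ set to zero. By Cauchy–Schwarz and the definition of $\mathcal D_\lambda$,
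$$\langle x,\gamma^{c'}\rangle^2=\operatorname{Cov}\big(\langle x^{c'},\xi\rangle,\xi_{i,c}\big)^2\le\operatorname{Var}\langle x^{c'},\xi\rangle\le x^\top V^\circ x\le\lambda^{-1}\operatorname{Var}\langle x,\xi\rangle.$$
Thus $\langle x,\xi\rangle\mapsto\langle x,\gamma^{c'}\rangle$ is a well-defined functional on the linear functions of $\xi$, with norm at most $\lambda^{-1/2}$. Its Riesz representative $Y_{i,c,c'}$ satisfies
$$\operatorname{Cov}(\xi,Y_{i,c,c'})=\gamma^{c'},\qquad\operatorname{Var}Y_{i,c,c'}\le1/\lambda.$$
The difference $\xi_{i,c}-\sum_{c'}Y_{i,c,c'}$ is linear in $\xi$ and uncorrelated with $\xi$, so it vanishes almost surely.

For each pair $(c,c')$ and each sign, apply Lemma 3 to the standardized nonzero variables $\pm Y_{i,c,c'}$, with $\alpha'=\alpha/(2d^2)$. A union bound and the triangle inequality give the first assertion. If different objectives are uncorrelated, only the terms with $c'=c$ are nonzero. Then $2d$ applications suffice, and $Y_{i,c,c}=\xi_{i,c}$ has variance at most one. □

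## C PROOF OF PROPOSITION 3

**(a)** Let $\ell$ be the lower bound. If the claim fails, then for some $C$ the set $\mathcal B=\{x\in[-C,C]:\ell(x)>-C\}$ has positive Lebesgue measure. Write the maximum of $K$ standard normals as $\nu_K+\epsilon_K$, with constants $\nu_K\to\infty$ and $\epsilon_K\to0$ in probability. Continuity of translation in $L^1$ gives
$$\int_{\mathcal B}\mathbb P(x+\epsilon_K\in\mathcal B)\,dx\longrightarrow|\mathcal B|.$$
For large $K$, some $x\in\mathcal B$ therefore has $\mathbb P(x+\epsilon_K\in\mathcal B)>\alpha$ and $x-\nu_K<-C$. The library with $K$ means equal to $x-\nu_K$ violates coverage.

**(b)** Take two candidates with means $-t\mathbf 1$ and $t\mathbf 1$, and condition on $\widehat{\mathcal P}=\{1\}$. The midpoint $(S_1+S_2)/2$ is independent of $S_1-S_2$ and keeps its $\mathcal N(0,I_d/2)$ law. Each coordinate of the difference is $\mathcal N(-2t,2)$ conditioned to be positive, so it tends to zero in probability as $t\to\infty$.

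The conditional law of $S_1$ therefore converges in total variation to $\mathcal N(0,I_d/2)$. Coverage requires $\ell(S_1)\le-t$ with conditional probability at least $1-\alpha$. Letting $t\to\infty$ proves the claim.

**(c)** Fix $0<x<\log\{1/(2e\alpha)\}$. Let $G,\zeta_2,\zeta_3,\dots$ be independent standard normals. Use a record library with first column
$$S_{1,1}=\frac G{\sqrt2},\qquad S_{j,1}=\frac{G+\zeta_j-t}{\sqrt2},\qquad2\le j\le1+\lceil1/\overline\Phi(t)\rceil.$$
Its columns are independent, so it belongs to $\mathcal D_1$. Choose the other means so that their columns are decreasing with probability tending to one as $t\to\infty$.

Consider the event that those columns are decreasing, $G>0$, exactly one $\zeta_j$ exceeds $t$, and this one exceeds $t+x/t$. Its probability tends to $e^{-1-x}/2>\alpha$. On this event the report has two labels. The second has margin above $g=x/(\sqrt2\,t)$ and error above $t/\sqrt2=x/(2g)$.

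Validity and monotonicity force $R(g)>x/(2g)$ for all small $g$. Let $x$ increase to $\log\{1/(2e\alpha)\}$. □
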